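\documentclass[aps,reprint,pra,amsmath,amssymb,floatfix]{revtex4-2}

\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\allowdisplaybreaks

\begin{document}

\title{Trading observables for readout degree in post-variational quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Post-variational quantum neural networks replace a trainable circuit by fixed observables and a trainable classical readout. Reproducing every variational model on $n$ qubits in this way takes about $4^n$ observables. We ask how many are needed when the observables may be adapted to the input distribution, a root-mean-square error $\epsilon$ is allowed, and the readout is a polynomial of degree $K$, which keeps training convex. For fixed $\epsilon\le1/2$ and $K\le n/4$, we prove that the worst case over input distributions is $K\,2^{\Theta(n/K)}$. At fixed error, polynomially many observables therefore suffice exactly when $K=\Omega(n/\log n)$. The upper bound is an existence result, with no guarantee of efficient circuits or readouts. We also exhibit two obstructions. When inputs may be mixed, degrees up to $1/(2\sqrt\epsilon)$ still require $\Omega(2^n)$ observables. When the observables are Pauli strings, a single circuit of linear size requires $\Omega(2^n)$ of them at any fixed $\epsilon<1/2$, whatever the readout.
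\end{abstract}

\maketitle

\section{Introduction}

Training a variational quantum model~\cite{cerezo} means optimizing over a non-convex landscape that may be exponentially flat~\cite{mcclean}. Huang and Rebentrost~\cite{hr} proposed \emph{post-variational} networks as an alternative. A list of fixed observables is measured on each input state, and only a classical function of the expectation values, which we call the readout, is trained. The cost moves to the length of the list. They show that the $4^n$ Pauli strings reproduce any variational model on $n$ qubits, and in their Appendix~A they express the hope that polynomially many terms suffice for an approximation. They allow nonlinear readouts, but analyze only linear and logistic regression.

Short lists are known for special inputs. At constant error, Pauli strings of constant weight suffice when the input distribution is invariant under single-qubit Clifford gates~\cite{hcp}, and there is an extension to product distributions that are far from classical~\cite{chen}. For unrestricted inputs, a dimension argument with parities forces $\Omega(2^n)$ features on any linear model~\cite{daniely,jerbi}. These results do not say how much a given amount of classical nonlinearity can shorten the list.

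We answer this question for polynomial readouts. Let $m_K(n,\epsilon)$ be the number of observables needed, for the worst input distribution, to approximate every variational model within error $\epsilon$ by a readout of degree $K$. The list may depend on the distribution, but it must serve all models at once. Our main result is that
\begin{equation}
m_K(n,\epsilon)=K\,2^{\Theta(n/K)}
\end{equation}
for fixed $\epsilon\le1/2$ and $1\le K\le n/4$. The lower bound counts monomials. The content of the theorem is that this count can be met, up to a constant factor in the exponent, for arbitrary entangled or mixed inputs and models of arbitrary depth.

The construction compresses one quantum measurement into several measurements with few outcomes each. An entropy argument selects what to keep, and the degree stays small because many selection steps share the same copies of the input. We then prove two further lower bounds. The first, which uses mixed inputs, shows that the constant in the exponent must grow at least as $1/\epsilon$ and that low degrees give no exponential saving. The second shows that nonlinearity gives no exponential saving in the worst case if the observables are Pauli strings. It applies to all three circuit designs of Ref.~\cite{hr} when, as in the experiments there, the shifted circuits are Clifford circuits. Table~\ref{tab:summary} collects the bounds.

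\begin{table*}
\caption{Number of fixed observables needed for the worst input distribution, at error $\epsilon\le1/2$. The observables may depend on the distribution. The fourth row concerns all parameter settings of one given Ansatz. The other rows concern all variational models.}
\label{tab:summary}
\begin{ruledtabular}
\begin{tabular}{llll}
Readout & Fixed observables & Number & Statement\\
\colrule
Degree $1$ & Arbitrary, or Pauli & $\Theta(2^n/\epsilon^2)$ for $\epsilon\ge2^{-n/2}$ & Proposition~\ref{prop:linear}\\
Degree $K\le1/(2\sqrt\epsilon)$ & Arbitrary & $\Theta_\epsilon(2^n)$, with mixed inputs allowed & Theorem~\ref{thm:accuracy}\\
Degree $K\le n/4$ & Arbitrary & $K\,2^{\Theta_\epsilon(n/K)}$ & Theorem~\ref{thm:main}\\
Degree $\mathcal O(n/\epsilon^4)$ & Settings of the Ansatz & At most $3n/\epsilon^2$ & Proposition~\ref{prop:ansatz}\\
Any function & Pauli & At least $(1-4\epsilon^2)2^{n-1}$ for even $n$ & Theorem~\ref{thm:pauli}
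\end{tabular}
\end{ruledtabular}
\end{table*}

\section{Preliminaries}

\subsection{Notations}

We take $n\ge2$ and write $N=2^n$. The operator, Hilbert--Schmidt and trace norms of a matrix are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The von Neumann entropy $H$ and the relative entropy $D$ use natural logarithms. Constants hidden in $\Theta_\epsilon$ may depend on $\epsilon$.

An \emph{ensemble} $\mathcal D=\{(\mu_x,\rho_x)\}$ is a finite family of $n$-qubit density matrices with positive probabilities $\mu_x$. It may describe a dataset or a whole population, since none of our bounds depends on its size. For a real function $f$ of $x$ we put $\|f\|_\mu^2=\sum_x\mu_xf(x)^2$. For a Hermitian matrix $O$ we put
\begin{equation}
f_O(x)=\tr(O\rho_x).
\end{equation}

\subsection{Pretty good measurement}

Let $\sigma=\sum_x\mu_x\rho_x$ be the average state. The pretty good measurement~\cite{hw,bk} of the ensemble has effects
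\begin{equation}
M_y=\mu_y\,\sigma^{-1/2}\rho_y\,\sigma^{-1/2}.
\label{eq:pgm}
\end{equation}
Inverses are taken on the support of $\sigma$. The projector onto its kernel is added to any one effect, which changes no probability on the ensemble. Since $\tr(M_y\sigma)=\mu_y$, the outcome on a random input has law $\mu$.

The Holevo information of the ensemble is
\begin{equation}
\chi=H(\sigma)-\sum_x\mu_xH(\rho_x)\le n\ln2.
\end{equation}

\section{Post-variational networks with polynomial readout}

\subsection{Problem setting}

A variational model has output $f_{\mathfrak O(\bth)}$, where $\mathfrak O(\bth)=U^\dagger(\bth)OU(\bth)$ and $\|O\|\le1$. Whatever its depth, and even if it uses ancillas in a fixed state, it is described by an observable of norm at most $1$ on the input qubits.

\begin{definition}\label{def:cover}
Fix an ensemble and a family $\mathcal F$ of observables. Hermitian matrices $O_1,\dots,O_m$ form an \emph{$\epsilon$-cover of degree $K$} for $\mathcal F$ if, for every $O\in\mathcal F$, there is a real polynomial $G$ of total degree at most $K$ such that
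\begin{equation*}
\|f_O-G(f_{O_1},\dots,f_{O_m})\|_\mu\le\epsilon.
\end{equation*}
Unless it is specified, $\mathcal F$ consists of all observables of norm at most $1$. We denote by $m_K(n,\epsilon)$ the least $m$ such that every $n$-qubit ensemble has such a cover of size at most $m$.
\end{definition}

Fitting $G$ to labels is a least-squares problem in its coefficients, so it is convex for every $K$. By the triangle inequality, its optimal root-mean-square loss on $\mathcal D$ exceeds that of the best variational model by at most $\epsilon$, for any labels.

The dependence of the cover on the ensemble is necessary. Given any $m<4^n-1$ observables, there is a nonzero traceless Hermitian matrix $A$ orthogonal to all of them. Its normalized positive and negative parts are two states with the same features, on which $\operatorname{sign}(A)$ takes the values $1$ and $-1$. A list fixed for all ensembles therefore cannot improve on the count in Ref.~\cite{hr}.

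\subsection{Linear readouts}

Adapting to the inputs already reduces $4^n$ to its square root, and Pauli strings suffice for this.

\begin{proposition}[Observables needed for linear readouts]\label{prop:linear}
For every ensemble and every $\epsilon>0$, fewer than $(N-1)/\epsilon^2$ Pauli strings form an $\epsilon$-cover of degree $1$. For $2^{-n/2}\le\epsilon\le1/2$,
\begin{equation*}
\frac{1-\epsilon^4}{4}\cdot\frac{N-1}{\epsilon^2}\le m_1(n,\epsilon)<\frac{N-1}{\epsilon^2}.
\end{equation*}
The lower bound holds for pure inputs and Pauli targets.
\end{proposition}

The proof, in Appendix~\ref{app:linear}, applies column subset selection to the second moments of the Pauli features. Pauli targets require only a small Ansatz: a staircase of $n-1$ general two-qubit gates, followed by a single-qubit $Z$ measurement, realizes every nonidentity Pauli string. We call this the \emph{staircase Ansatz}. It has $\mathcal O(n)$ parameters.

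\subsection{Polynomial readouts}

\begin{theorem}[Trade-off between observables and degree]\label{thm:main}
There is an absolute constant $C$ such that, for $0<\epsilon\le1/2$ and integers $1\le K\le n/4$,
\begin{equation*}
\frac K5\,2^{n/K}\le m_K(n,\epsilon)\le K\,2^{c_\epsilon n/K},
\end{equation*}
where $c_\epsilon=C\epsilon^{-6}\log_2(1/\epsilon)$. The lower bound holds for computational basis inputs and the staircase Ansatz.
\end{theorem}

The upper bound is derived in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}. Two consequences hold at fixed $\epsilon$. For every $\delta>0$, a degree independent of $n$ brings the number of observables down to $\mathcal O(2^{\delta n})$. Also, since $m_K$ is nonincreasing in $K$, that number is polynomial in $n$ if and only if $K=\Omega(n/\log n)$.

\subsection{Comparisons with earlier work}

The closest precedents concern readouts of unrestricted complexity. Aaronson~\cite{aaronson} showed that, at constant accuracy, $\mathcal O(n)$ observables drawn from a distribution determine the values of most further observables from that distribution. Definition~\ref{def:cover} averages over the state instead and asks for every observable, because trained parameters need not be typical ones. Our entropy argument is the conditioning method of Raghavendra and Tan~\cite{rt}, whose quantum form underlies the de Finetti theorems of Brand\~ao and Harrow~\cite{bh}. Used directly, it yields Proposition~\ref{prop:ansatz} below, with degree of order $n$. We know of no earlier result that covers all ensembles with $2^{(1-\Omega(1))n}$ observables at constant degree.

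Two other tools are borrowed. The selection step in Proposition~\ref{prop:linear} is a barrier argument in the manner of Refs.~\cite{bss,ravichandran}, and related spectral bounds for column selection appear in Ref.~\cite{cai}. The near-optimality of the pretty good measurement is known for discrimination~\cite{bk} and for mean-square estimation~\cite{mishra}. We analyze it through the operator that defines quantum maximal correlation~\cite{beigi}.

Recent studies of quantum linear regression~\cite{lomonaco,romancino} address shot noise in a linear readout for a given measurement. Here the measurement is chosen and the degree of the readout varies.

\section{Design of the fixed observables}

\subsection{Settings of the Ansatz}

Suppose that some models have been measured, and that the output of another model cannot yet be predicted from the results. We add that model to the list. Its outcomes reveal something about the input state and so lower the entropy of the conditional average state. This can happen only a limited number of times.

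\begin{proposition}[Covers made of settings of the Ansatz]\label{prop:ansatz}
Let $0<\epsilon\le1/2$. For every ensemble and every family $\mathcal F$ of observables of norm at most $1$, there are $m\le4\chi/\epsilon^2\le3n/\epsilon^2$ members of $\mathcal F$ that form an $\epsilon$-cover for $\mathcal F$ of degree $m\lceil2/\epsilon^2\rceil$.
\end{proposition}

With $\mathcal F=\{\mathfrak O(\bth)\}$, the fixed circuits are copies of the Ansatz at frozen parameters. Their number does not depend on the depth or the number of parameters. The proof is in Appendix~\ref{app:upper}.

\subsection{Shared measurements}

If the inputs are computational basis states, lowering the degree is easy. Split the qubits into $K$ groups and measure the basis projectors of each group. Every function of the input is then a polynomial of degree $K$ in these features. For general inputs this fails, because the marginals of a state do not determine its correlations. Grouping the observables of Proposition~\ref{prop:ansatz} does not work directly either, since they need not be jointly measurable.

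We first replace each target observable by a statistic of the pretty good measurement. This measurement is the same for all targets, so any number of these statistics can be read from the same copies. We then run the selection procedure and move to fresh copies only once every $\ell$ steps. Each measurement has exponentially many outcomes in $\ell$, while the number of copies falls by a factor of $\ell$.

\begin{theorem}[Covers made of shared measurements]\label{thm:shared}
Let $0<\epsilon\le1/2$, let $t=\lceil16/\epsilon^4\rceil$, and let $\ell\ge1$ be an integer. For every ensemble there are
\begin{equation*}
p\le\left\lceil\frac{4\chi}{\epsilon^2\ell}\right\rceil
\end{equation*}
fixed single-copy measurements, each with at most $\epsilon^{-13\ell}$ outcomes, with the following property. Let $Z$ be the record obtained by applying each of them to $t$ separate copies of $\rho_x$, where $x\sim\mu$. For every $O$ with $\|O\|\le1$, there is a function $h_O$ with values in $[-1,1]$ such that
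\begin{equation*}
\E\,(h_O(Z)-f_O(x))^2\le\epsilon^2.
\end{equation*}
The effects of these measurements form an $\epsilon$-cover of degree $pt$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The displayed error includes shot noise, so $pt$ shots per input suffice. In particular, the construction does not store information in exponentially precise expectation values.

\section{Limits of nonlinear readouts}

\subsection{Dependence on the error}

Counting monomials suggests that about $2^{n/K}$ observables could suffice, with $\epsilon$ entering only as a prefactor. This is false. On suitably diluted inputs, an accurate readout of high degree can be converted into a rough readout of much lower degree.

\begin{theorem}[Degree reduction]\label{thm:accuracy}
For every $K\ge1$ and $\epsilon>0$,
\begin{equation}
m_K(n,\epsilon)\ge m_1(n,2K^2\epsilon).
\label{eq:redA}
\end{equation}
If $\epsilon\le1/8$ and $J=\lceil44\epsilon K+\log_2(1/\epsilon)\rceil$, then also
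\begin{equation}
m_K(n,\epsilon)\ge m_J(n,1/2).
\label{eq:redB}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses mixed inputs and leaves the targets unchanged. The resulting lower bounds therefore apply to the staircase Ansatz.

By Equation~\ref{eq:redA} and Proposition~\ref{prop:linear},
\begin{equation}
m_K(n,\epsilon)\ge\tfrac{15}{16}(2^n-1)\quad\text{if } K\le\frac1{2\sqrt\epsilon}.
\end{equation}
At $\epsilon=0.01$, for example, a readout of degree five still needs nearly $2^n$ observables. By Equation~\ref{eq:redB} and Theorem~\ref{thm:main}, for fixed $K$ and $\epsilon\le1/8$ and for $n\to\infty$,
\begin{equation}
\frac1J-o(1)\le\frac{\log_2m_K(n,\epsilon)}{n}\le\frac{c_\epsilon}{K}+o(1).
\end{equation}
Taking $K$ large shows that any valid choice of $c_\epsilon$ is at least $1/(44\epsilon)$.

\subsection{Pauli observables}

Pauli strings are optimal up to a constant factor for linear readouts. The next example shows that at constant error they do not share in the saving of Theorem~\ref{thm:main}. Let
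\begin{equation}
W=\tfrac12\left(I-i\mathcal X-i\mathcal Y-i\mathcal Z\right),\qquad V=W^{\otimes n},
\end{equation}
where $\mathcal X,\mathcal Y,\mathcal Z$ are the Pauli matrices. The observable $O_\star=(V+V^\dagger)/2$ is measured by a Hadamard test with one ancilla and $\mathcal O(n)$ gates.

\begin{theorem}[Pauli features with arbitrary readout]\label{thm:pauli}
For even $n$, there is an ensemble of pure stabilizer states with the following property. If $P_1,\dots,P_m$ are Pauli strings and $G$ is any function such that $\|f_{O_\star}-G(f_{P_1},\dots,f_{P_m})\|_\mu\le\epsilon$, then
\begin{equation*}
m\ge(1-4\epsilon^2)(2^{n-1}+1).
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For odd $n$, an idle qubit in the state $|0\rangle$ gives the same statement with $n-1$ in place of $n$.

Consider an Ansatz made of Pauli rotations and fixed Clifford gates, with a Pauli observable. Expanded around $\bth=0$ with shifts $\pm\pi/2$, it produces only Clifford circuits. Every feature of the Ansatz expansion, observable construction and hybrid strategies of Ref.~\cite{hr} is then a Pauli expectation value. Such an Ansatz with $\mathcal O(n)$ parameters can contain the Hadamard test above at other angles. On this example all three strategies need $\Omega(2^n)$ features at any fixed $\epsilon<1/2$, for every derivative order, locality, pruning rule and classical network. In contrast, Proposition~\ref{prop:ansatz} covers the same Ansatz with $\mathcal O(n/\epsilon^2)$ of its own parameter settings.

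\section{Discussion}

At fixed error, we have determined the number of observables in a post-variational network up to a constant factor in the exponent, for all readout degrees up to $n/4$. The hope in Ref.~\cite{hr} for a polynomial number of terms fails for degree $o(n/\log n)$, already for an Ansatz with linearly many parameters. It holds for every input distribution from degree $n/\log n$ onward, provided that the observables are adapted to the distribution and are not restricted to Pauli strings.

The upper bounds concern representation. They assume that the ensemble is known, and they do not bound the time or the number of examples needed to select the observables or to fit the readout. The readout may have exponentially many coefficients. The measurements of Theorem~\ref{thm:shared} may need exponentially many gates, whereas those of Proposition~\ref{prop:ansatz} are no larger than the Ansatz.

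We have not determined the best constant $c_\epsilon$, which lies between $\Omega(1/\epsilon)$ and $\mathcal O(\epsilon^{-6}\log(1/\epsilon))$. It also remains open whether the whole trade-off can be attained by circuits of polynomial size when the Ansatz has polynomial size.

\onecolumngrid
\appendix

\section{Derivation of the bounds for linear readouts}
\label{app:linear}

We use the following form of column subset selection~\cite{bss,ravichandran,cai} and include a proof for completeness.

\begin{lemma}[Column selection]\label{lem:select}
Let $\Sigma$ be a real positive semidefinite $M\times M$ matrix and let $0\le m<M$. There is a set $\mathcal S$ of $m$ indices such that, for every $o\in\mathbb R^M$,
\begin{equation*}
\min_{\operatorname{supp}v\subseteq\mathcal S}(o-v)^\intercal\Sigma(o-v)\le\frac{\tr\Sigma}{m+1}\sum_io_i^2.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $\Sigma$ is positive definite. Otherwise, apply the result to $\Sigma+\delta I$ and let $\delta\to0$ along a sequence on which $\mathcal S$ is constant. Put $B=\Sigma^{-1}$ and $\tau=\tr\Sigma$. By the Schur complement formula, the minimum equals $o_{\mathcal S^c}^\intercal(B_{\mathcal S^c})^{-1}o_{\mathcal S^c}$, where $B_{\mathcal S^c}$ is the principal submatrix on the complement of $\mathcal S$.

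We delete indices from $B$ one at a time, so that the matrix $B_j$ left after $j$ deletions satisfies
\begin{equation}
B_j-\frac j\tau I\succ0,\qquad\tr\left(B_j-\frac j\tau I\right)^{-1}\le\tau.
\label{eq:barrier}
\end{equation}
This holds for $j=0$. Suppose that it holds for some $j<m$. As $B_j$ has at least two rows, every eigenvalue of the inverse in Equation~\ref{eq:barrier} is strictly less than $\tau$. Hence $R=(B_j-\frac{j+1}\tau I)^{-1}$ exists and is positive definite. Its eigenvalues $r_i$ satisfy $\sum_ir_i/(1+r_i/\tau)\le\tau$, and the Cauchy--Schwarz inequality gives
\begin{equation}
(\tr R)^2\le\sum_i\frac{r_i}{1+r_i/\tau}\sum_ir_i(1+r_i/\tau)\le\tau\tr R+\tr R^2.
\end{equation}
Choose an index $a$ with $(R^2)_{aa}/R_{aa}\ge\tr R^2/\tr R$. Deleting row and column $a$ from $R^{-1}$ leaves a positive definite matrix whose inverse has trace $\tr R-(R^2)_{aa}/R_{aa}\le\tau$. This is Equation~\ref{eq:barrier} for $j+1$. At $j=m$ it implies $B_m\succeq\frac{m+1}\tau I$, which proves the lemma.
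\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Index $\Sigma_{PP'}=\sum_x\mu_xf_P(x)f_{P'}(x)$ by the $N^2-1$ nonidentity Pauli strings. Since $\sum_{P\ne I}\tr(P\rho)^2=N\tr\rho^2-1$, we have $\tr\Sigma\le N-1$. If $O=\sum_Po_PP$ and $\|O\|\le1$, then $\sum_Po_P^2=\tr O^2/N\le1$. The constant term of the readout absorbs $o_I$. Lemma~\ref{lem:select} thus gives $m$ Pauli strings with squared error at most $(N-1)/(m+1)$ for every such $O$. Take $m=\lceil(N-1)/\epsilon^2\rceil-1$, or take all nonidentity strings if this number is at least $N^2-1$.

For the lower bound, partition the nonidentity Pauli strings into $N+1$ maximal commuting classes of size $N-1$~\cite{mub}. Choose $b$ classes, and let the ensemble be uniform on the $bN$ vectors of their joint eigenbases. A string in a chosen class has expectation $\pm1$ on its own basis and $0$ on the other bases. The $b(N-1)$ corresponding functions $f_P$ have mean zero and squared norm $1/b$, and they are mutually orthogonal.

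Given a cover of size $m$, let $\Pi$ project onto the span of its centered features. Each of these $f_P$ satisfies $\|\Pi f_P\|_\mu^2\ge1/b-\epsilon^2$, while orthogonality gives $\sum_P\|\Pi f_P\|_\mu^2\le m/b$. Therefore
\begin{equation}
\frac m{N-1}\ge b(1-b\epsilon^2)=\frac1{4\epsilon^2}-\epsilon^2\left(b-\frac1{2\epsilon^2}\right)^2.
\end{equation}
An integer $b$ nearest to $1/(2\epsilon^2)$ lies between $2$ and $N/2$ and gives the stated bound.
\end{proof}

\section{Derivation of the upper bounds}
\label{app:upper}

A \emph{record} is a random variable $Z$ with finitely many values that is jointly distributed with $x\sim\mu$. Define
\begin{equation}
\sigma_Z=\E[\rho_x\mid Z],\qquad
\Phi(Z)=H(\sigma)-\E H(\sigma_Z),\qquad
\mmse(O\mid Z)=\E\big(f_O(x)-\tr(O\sigma_Z)\big)^2.
\end{equation}
Concavity of the entropy gives $0\le\Phi(Z)\le\chi$. Since $\tr(O\sigma_Z)=\E[f_O(x)\mid Z]$, no function of $Z$ estimates $f_O(x)$ with mean squared error below $\mmse(O\mid Z)$.

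\begin{lemma}[Entropy increment]\label{lem:entropy}
If $Z$ is a function of $Z'$ and $\|O\|\le1$, then
\begin{equation*}
\Phi(Z')-\Phi(Z)\ge\tfrac12\big(\mmse(O\mid Z)-\mmse(O\mid Z')\big).
\end{equation*}
\end{lemma}

\begin{proof}
Because $\E[\sigma_{Z'}\mid Z]=\sigma_Z$, the left side equals $\E D(\sigma_{Z'}\|\sigma_Z)$. The quantum Pinsker inequality $D(\rho\|\rho')\ge\frac12\|\rho-\rho'\|_1^2$~\cite{wilde} bounds this below by $\frac12\E(\tr O\sigma_{Z'}-\tr O\sigma_Z)^2$. By orthogonality of conditional expectations, the last quantity equals the right side.
\end{proof}

\begin{lemma}[From records to polynomials]\label{lem:poly}
Let $Z=(Z_1,\dots,Z_K)$ be the outcomes of fixed measurements $\{E^{(i)}_z\}_z$ on $K$ separate copies of $\rho_x$. If $\mmse(O\mid Z)\le\epsilon^2$ for all $O\in\mathcal F$, then the distinct effects $E_z^{(i)}$ form an $\epsilon$-cover of degree $K$ for $\mathcal F$.
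\end{lemma}

\begin{proof}
Put $h_O(z)=\E[f_O(x)\mid Z=z]$, with value $0$ on records of probability zero. Then
\begin{equation}
\E[h_O(Z)\mid x]=\sum_{z_1,\dots,z_K}h_O(z)\prod_{i=1}^K\tr\big(E^{(i)}_{z_i}\rho_x\big)
\end{equation}
is a polynomial of degree at most $K$ in the features. By Jensen's inequality, its squared distance from $f_O$ is at most $\mmse(O\mid Z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ansatz}]
Start with the empty record. While some $O\in\mathcal F$ has $\mmse(O\mid Z)>\epsilon^2$, append the $\pm1$ outcomes of the measurement $\{(I\pm O)/2\}$ on $\lceil2/\epsilon^2\rceil$ new copies. Their average estimates $f_O(x)$ with mean squared error at most $\epsilon^2/2$. By Lemma~\ref{lem:entropy}, $\Phi$ increases by more than $\epsilon^2/4$, so the procedure stops after $m\le4\chi/\epsilon^2$ steps. Now apply Lemma~\ref{lem:poly}, noting that the outcome probabilities $(1\pm f_O)/2$ are affine in the selected features.
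\end{proof}

To share copies between steps, we need estimates that all come from one measurement and use a small alphabet.

\begin{lemma}[Statistics with few values]\label{lem:pgm}
Let $0<\epsilon\le1/2$ and $t=\lceil16/\epsilon^4\rceil$. Let $y_1,\dots,y_t$ be the outcomes of the pretty good measurement on $t$ copies of $\rho_x$. For every $O$ with $\|O\|\le1$, there is a function $g_O$ taking at most $\epsilon^{-13}$ values such that
\begin{equation*}
\mmse\big(O\mid g_O(y_1),\dots,g_O(y_t)\big)\le\epsilon^2/2.
\end{equation*}
\end{lemma}

\begin{proof}
Define a map $T$ from Hermitian matrices, with the Hilbert--Schmidt inner product, to $L^2(\mu)$ by
\begin{equation}
(TA)(x)=\tr\big(A\,\sigma^{-1/4}\rho_x\sigma^{-1/4}\big).
\end{equation}
Its adjoint is $T^*g=\sum_y\mu_yg(y)\sigma^{-1/4}\rho_y\sigma^{-1/4}$. By Equation~\ref{eq:pgm},
\begin{equation}
(TT^*g)(x)=\sum_yg(y)\tr(M_y\rho_x)=\E[g(y_1)\mid x].
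\end{equation}
Moreover, $f_O=TA$ for $A=\sigma^{1/4}O\sigma^{1/4}$, and H\"older's inequality gives $\|A\|_2\le1$.

Set $\lambda=\epsilon^2/4$ and $g=(TT^*+\lambda I)^{-1}TA$. Every singular value $s$ of $T$ satisfies $s/(s^2+\lambda)\le1/(2\sqrt\lambda)$. Hence
\begin{equation}
\|g\|_\mu\le\frac1\epsilon,\qquad\|f_O-TT^*g\|_\mu=\lambda\|g\|_\mu\le\frac\epsilon4.
\end{equation}
The outcomes are independent given $x$, and each has marginal law $\mu$. The average $\bar g=t^{-1}\sum_ig(y_i)$ therefore satisfies
\begin{equation}
\E(\bar g-f_O(x))^2\le\frac{\epsilon^2}{16}+\frac{\|g\|_\mu^2}t\le\frac{\epsilon^2}8.
\end{equation}

Put $B=4\sqrt t/\epsilon^2$. Define $g_O(y)$ to be a multiple of $\epsilon/4$ nearest to $g(y)$ if $|g(y)|\le B$, and to be $0$ otherwise. Since $t\le17/\epsilon^4$, the number of values is at most $8B/\epsilon+2\le2^8\epsilon^{-5}\le\epsilon^{-13}$.

Estimate $f_O(x)$ by $t^{-1}\sum_ig_O(y_i)$, clipped to $[-1,1]$. By Chebyshev's inequality and the union bound, the probability that some $|g(y_i)|$ exceeds $B$ is at most $t/(\epsilon^2B^2)=\epsilon^2/16$. On that event the squared error is at most $4$. Outside it, the absolute error is at most $|\bar g-f_O(x)|+\epsilon/8$. The mean squared error is thus at most
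\begin{equation*}
\frac{\epsilon^2}4+\left(\frac\epsilon{\sqrt8}+\frac\epsilon8\right)^2<\frac{\epsilon^2}2.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
Consider outcomes $y_{b,i}$ of the pretty good measurement on separate copies of $\rho_x$, arranged in blocks $b=1,2,\dots$ with $1\le i\le t$. Let $Z_0$ be the empty record. At step $j$, stop if $\mmse(O\mid Z_{j-1})\le\epsilon^2$ for every $O$ of norm at most $1$. Otherwise choose a violating observable $O^{(j)}$, put $b=\lceil j/\ell\rceil$, and set
\begin{equation}
Z_j=\big(Z_{j-1},\,g_{O^{(j)}}(y_{b,1}),\dots,g_{O^{(j)}}(y_{b,t})\big).
\end{equation}

The choice of $O^{(j)}$ depends only on the joint law of $x$ and $Z_{j-1}$, and not on any realized outcome. So $g_{O^{(j)}}$ is a deterministic function, and Lemma~\ref{lem:pgm} applies even if block $b$ has been used before. It gives $\mmse(O^{(j)}\mid Z_j)\le\epsilon^2/2$. Lemma~\ref{lem:entropy} requires no independence between the parts of the record, and it gives $\Phi(Z_j)-\Phi(Z_{j-1})>\epsilon^2/4$. The procedure therefore makes $r\le4\chi/\epsilon^2$ selections and uses $p=\lceil r/\ell\rceil$ blocks.

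For $b\le p$, let $\gamma_b(y)$ be the tuple of the at most $\ell$ values $g_{O^{(j)}}(y)$ with $\lceil j/\ell\rceil=b$. The effects
\begin{equation}
E^{(b)}_z=\sum_{y:\,\gamma_b(y)=z}M_y
\end{equation}
define a single-copy measurement with at most $\epsilon^{-13\ell}$ outcomes. Up to the order of its entries, $Z_r$ is exactly the record obtained by applying each of these $p$ measurements to $t$ copies. The stopping condition gives the first claim with $h_O(Z_r)=\tr(O\sigma_{Z_r})$. Lemma~\ref{lem:poly} gives the second.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $t=\lceil16/\epsilon^4\rceil\le17/\epsilon^4$. If $K\ge t$, put $p_0=\lfloor K/t\rfloor\ge K/(2t)$ and
\begin{equation}
\ell=1+\left\lfloor\frac{4\chi}{\epsilon^2p_0}\right\rfloor\le1+\frac{136\,n\ln2}{\epsilon^6K}\le\frac{96\,n}{\epsilon^6K}.
\end{equation}
Theorem~\ref{thm:shared} then has $p\le p_0$. It gives a cover of degree at most $K$ and size at most $K\epsilon^{-13\ell}$, which is the claim with $C=13\cdot96$.

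If $K<t$, then $n/(\epsilon^6K)\ge4n/17$. The claimed bound then exceeds $2^n/\epsilon^2$, so it follows from Proposition~\ref{prop:linear}.
\end{proof}

\section{Derivation of the lower bounds}
\label{app:lower}

The first argument is the dimension bound for parities~\cite{daniely,jerbi}, applied to the monomials of the readout.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take the uniform ensemble of computational basis states. The $N$ diagonal Pauli strings give orthonormal functions. Let $\Pi$ project onto the polynomials of degree at most $K$ in the $m$ features of a cover. Each of the $N$ functions satisfies $\|\Pi f\|_\mu^2\ge1-\epsilon^2\ge3/4$. Summing gives
\begin{equation}
\frac34\,2^n\le\operatorname{rank}\Pi\le\binom{m+K}K\le\left(\frac{e(m+K)}K\right)^K.
\end{equation}
Hence $m/K\ge\frac3{4e}2^{n/K}-1\ge\frac15\,2^{n/K}$, where the last step uses $2^{n/K}\ge16$.
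\end{proof}

The degree reduction uses a fact familiar from the theory of incomplete polynomials~\cite{be}: near an endpoint, the high-order Taylor terms of a bounded polynomial contribute very little. We derive what we need from the following classical result.

\begin{theorem}[V.~A.~Markov's inequality~\cite{be}]\label{thm:markov}
If a real polynomial of degree at most $K$ has absolute value at most $1$ on $[-1,1]$, then for $1\le j\le K$ its $j$-th derivative has absolute value at most $\prod_{i=0}^{j-1}\frac{K^2-i^2}{2i+1}$ there.
\end{theorem}

After rescaling the interval, every polynomial $u(w)=\sum_{j=0}^Ku_jw^j$ satisfies
\begin{equation}
|u_j|\le\frac{(2K)^{2j}}{(2j)!}\max_{0\le w\le1}|u(w)|.
\label{eq:coeff}
\end{equation}

\begin{lemma}[Sampling a linear functional]\label{lem:functional}
Let $\Lambda$ be a linear functional on real polynomials of degree at most $K$, with $|\Lambda u|\le\eta\max_{[0,1]}|u|$ for some $\eta>0$. There is a finitely supported probability distribution $\nu$ on $[0,1]$ such that every polynomial $u$ of degree at most $K$ with coefficients in a real Hilbert space satisfies
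\begin{equation*}
\|\Lambda u\|\le\eta\left(\E_{w\sim\nu}\|u(w)\|^2\right)^{1/2}.
\end{equation*}
\end{lemma}

\begin{proof}
The dual unit ball of the maximum norm on this finite-dimensional space is the convex hull of the functionals $u\mapsto\pm u(w)$. Thus $\Lambda u=\eta\sum_k\nu_k\xi_ku(w_k)$ for finitely many points $w_k$, signs $\xi_k$ and probabilities $\nu_k$. The identity extends to vector coefficients by linearity. The triangle and Cauchy--Schwarz inequalities complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Fix an ensemble $\mathcal D=\{(\mu_x,\rho_x)\}$. For each part we construct an ensemble $\mathcal D'$ such that every $\epsilon$-cover of degree $K$ on $\mathcal D'$ is a cover of the required degree and error on $\mathcal D$. Given such a cover, write $F(\rho)=(\tr O_1\rho,\dots,\tr O_m\rho)$, and let $G$ be its readout for a target $O$. For a fixed state $\tau$, the coefficient of $w^j$ in
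\begin{equation}
G\big(F(w\rho_x+(1-w)\tau)\big)=G\big(F(\tau)+w(F(\rho_x)-F(\tau))\big)
\label{eq:taylor}
\end{equation}
is a polynomial of degree at most $j$ in $F(\rho_x)$.

\emph{Proof of Equation~\ref{eq:redA}.} By Equation~\ref{eq:coeff}, Lemma~\ref{lem:functional} applies to $\Lambda u=u_1$ with $\eta=2K^2$. Let $\mathcal D'$ consist of the states $w\rho_x+(1-w)I/N$, with $w\sim\nu$ and $x\sim\mu$ independent. The error of the readout is a polynomial $u(w)$ of degree at most $K$ with coefficients in $L^2(\mu)$, and $\E_\nu\|u(w)\|_\mu^2\le\epsilon^2$. Hence $\|u_1\|_\mu\le2K^2\epsilon$. By Equation~\ref{eq:taylor}, $u_1$ is an affine function of $F(\rho_x)$ minus $f_O(x)$, as required.

\emph{Proof of Equation~\ref{eq:redB}.} Put $s=\lfloor1/(32\epsilon^2)\rfloor$. Then $s\ge2$ and $\sqrt s\ge1/(8\epsilon)$, so $J\ge2eK/\sqrt s$. Define $\Lambda u=\sum_{j>J}u_js^{-j}$. By Equation~\ref{eq:coeff} and $(2j)!\ge(2j/e)^{2j}$, its norm is at most
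\begin{equation}
\sum_{j>J}\left(\frac{eK}{j\sqrt s}\right)^{2j}\le\sum_{j>J}4^{-j}\le\epsilon^2\le s^{-1/2}.
\end{equation}
Take $\nu$ from Lemma~\ref{lem:functional} with $\eta=s^{-1/2}$. To sample from $\mathcal D'$, draw $x_1,\dots,x_s$ independently from $\mu$. Independently of these, set $w=1/s$ with probability $1/2$, and otherwise draw $w\sim\nu$. The state is
\begin{equation}
\rho=w\rho_{x_1}+\frac{1-w}{s-1}\sum_{i=2}^s\rho_{x_i}.
\end{equation}

Let $\Delta_w(x_1,\dots,x_s)=G(F(\rho))-\tr(O\rho)$. For each fixed $w$, define $u(w)\in L^2(\mu)$ by
\begin{equation}
u(w)(x)=\E[\Delta_w\mid x_1=x]-\E\Delta_w.
\end{equation}
Averaging Equation~\ref{eq:taylor} over $x_2,\dots,x_s$ shows that
\begin{equation}
u(w)=\sum_{j=0}^KG_jw^j-w\,(f_O-\E f_O),
\label{eq:uexp}
\end{equation}
where each $G_j$ is a polynomial of degree at most $j$ in $F(\rho_x)$.

Each of the two branches of $\mathcal D'$ has mean squared error at most $2\epsilon^2$. Since $u(w)$ is an orthogonal projection of $\Delta_w$, the second branch and Lemma~\ref{lem:functional} give $\|\Lambda u\|_\mu\le\epsilon\sqrt{2/s}$.

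In the first branch, $\Delta_{1/s}$ is symmetric in $x_1,\dots,x_s$. Its projection onto the mean-zero functions of $x_i$ is therefore $u(1/s)(x_i)$ for every $i$. These $s$ subspaces are mutually orthogonal, so Bessel's inequality gives $s\|u(1/s)\|_\mu^2\le2\epsilon^2$.

Combining the two estimates with Equation~\ref{eq:uexp} and $J\ge1$, we obtain
\begin{equation}
\Bigg\|\E f_O+\sum_{j\le\min(J,K)}s^{1-j}G_j-f_O\Bigg\|_\mu=s\,\|u(1/s)-\Lambda u\|_\mu\le2\epsilon\sqrt{2s}\le\frac12.
\end{equation}
This exhibits a readout of degree at most $J$ on $\mathcal D$.
\end{proof}

The last proof uses the correspondence between stabilizer groups and codes over $\mathbb F_4$~\cite{crss}.

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
Label $I,\mathcal X,\mathcal Y,\mathcal Z$ by the elements $0,1,\omega,\omega^2$ of $\mathbb F_4$, and write $P_v$ for the Pauli string labelled by $v\in\mathbb F_4^n$. Up to phase, multiplication of strings is addition of labels. Two strings commute exactly when the Hermitian form $\sum_iu_iv_i^2$ of their labels has trace zero over $\mathbb F_2$. Conjugation by $V$ multiplies labels by $\omega$.

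Let $\mathcal C\subset\mathbb F_4^n$ be an $\mathbb F_4$-linear code that is self-dual for this form. Such codes exist for even $n$, for instance direct sums of copies of the span of $(1,1)$. The $2^n$ strings labelled by $\mathcal C$ commute. Their joint eigenbasis consists of the stabilizer states $P_v|\psi_0\rangle$ with $v\in\mathbb F_4^n/\mathcal C$, where $|\psi_0\rangle$ is any one joint eigenvector.

Since $\omega\mathcal C=\mathcal C$, the unitary $V$ permutes this basis up to phases. It acts on the labels as $v\mapsto\omega v+a$ for some $a$. As $1+\omega\ne0$, this map has exactly one fixed point, and we call the corresponding state $|\psi_{\mathcal C}\rangle$. In this basis $V$ has a single nonzero diagonal entry, which must equal $\tr V=(\tr W)^n=1$. Thus $O_\star$ has expectation $1$ on $|\psi_{\mathcal C}\rangle$ and $0$ on every other basis state.

To sample an input, choose $\mathcal C$ uniformly among these self-dual codes and toss an independent fair bit $\beta$. Output $|\psi_{\mathcal C}\rangle$ if $\beta=1$, and a uniformly chosen other state of the same basis if $\beta=0$. The target value is $\beta$.

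Every word of a self-dual code is isotropic, which over $\mathbb F_4$ means that it has even weight. The number of nonzero words of even weight is
\begin{equation}
\frac{4^n+(-2)^n}2-1=(2^n-1)(2^{n-1}+1).
\end{equation}
By Witt's theorem~\cite{taylor}, the isometry group of the Hermitian form acts transitively on the nonzero isotropic vectors. It also preserves the distribution of $\mathcal C$. As $\mathcal C$ has $2^n-1$ nonzero words, any fixed nonzero word belongs to $\mathcal C$ with probability at most $1/(2^{n-1}+1)$.

Identity strings among $P_1,\dots,P_m$ give constant features and can be discarded. With probability at least $1-m/(2^{n-1}+1)$, none of the remaining labels lies in $\mathcal C$. On this event all features vanish, so the readout takes one fixed value. The event is independent of $\beta$, so the conditional mean squared error is at least $1/4$. Therefore
\begin{equation*}
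\epsilon^2\ge\frac14\left(1-\frac m{2^{n-1}+1}\right).\qedhere
\end{equation*}
\end{proof}

\twocolumngrid

\end{document}
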